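# Orthogonal Generative Models Escape the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common notion of disentanglement requires the Jacobian of a generator to have orthogonal columns. We determine the statistical benefit of this constraint. Suppose that $d$-dimensional data arise from independent Gaussian sources through an invertible generator with $\beta+1$ bounded derivatives, $\beta\ge2$. Without orthogonality, no estimator converges in total variation faster than $n^{-\beta/(2\beta+d)}$. We prove that with orthogonality the minimax rate is exactly $n^{-\beta/(2\beta+2)}$ for every $d\ge2$, with a prefactor polynomial in $d$. No sparsity, low-dimensional latent space or graphical structure is assumed. We also obtain guarantees for downstream prediction and for approximately orthogonal generators.

## 1 Introduction

A main motivation for disentangled representations is that they should make learning possible from fewer examples (Bengio et al., 2013). Locatello et al. (2019) found no clear empirical support for this and asked for concrete benefits to be demonstrated.

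For *linear* mixtures of independent sources, such a benefit is known: the density can be estimated at a one-dimensional rate (Samarov and Tsybakov, 2004). For *nonlinear* mixtures, independence alone cannot help, since any density can be written as one (Hyvärinen and Pajunen, 1999). A gain must therefore come from a constraint on the generator.

A prominent constraint is orthogonality of the columns of the Jacobian. It defines independent mechanism analysis (IMA; Gresele et al., 2021), is implicitly favoured by variational autoencoders (Reizinger et al., 2022), and is used to train normalising flows (Cunningham et al., 2022), recently in more than $10^4$ dimensions (Galperin and Köthe, 2026). To our knowledge, the only rate available for this class is that of unconstrained generators, which requires a sample size exponential in the dimension.

**Problem Setting.** We ask: *how many samples are needed to learn a nonlinear generative model with orthogonal Jacobian columns, and is this number polynomial in the dimension and the inverse accuracy?*

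**Our Approach.** We express the difference between two orthogonal generators in the moving frame of one of them. Its components satisfy a linear differential system with dimension-free bounds. As a result, the difference is determined, up to a small relative error, by polynomially many functions of *two* variables. Applying this fact at successive scales bounds the metric entropy of the class.

**Structure and Contributions.** After reviewing related work (§2) and stating the model (§3), we prove the following.

- The metric entropy of the class is that of bivariate functions, up to a factor polynomial in $d$ (Thm. 4.1).
- Accuracy $\varepsilon$ in total variation is attainable from $d^{O(1)}\varepsilon^{-2-2/\beta}$ samples (Thm. 4.2). The power of $\varepsilon$ is optimal, and no polynomial bound holds without orthogonality (Thm. 4.3).
- A label that depends on two sources can be predicted at the same rate in $n$ as if these sources were observed (Cor. 4.4).
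- The upper bound of Thm. 4.2 is stable under small violations of orthogonality (Thm. 6.1).

## 2 Related Work

**Theory of Orthogonal Generators.** Existing results mostly concern identifiability from infinite data (Gresele et al., 2021; Buchholz et al., 2022; Simon et al., 2026). The finite-sample analysis of Jiang (2026) addresses a different task, source recovery in nonlinear ICA.

**Rates for Generative Models.** For smooth invertible generators, the effective dimension in the minimax rate is $d$ (Wang and Marzouk, 2022; Puchkin et al., 2024). Faster rates are known under low-dimensional or compositional structure (Chae et al., 2023; Yakovlev, 2026), and for Markov random fields with small cliques (Vandermeulen et al., 2025). These works assume that the model is built from functions of few variables. Our model makes no such assumption.

| Generator | Effective dimension | Reference |
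|---|---|---|
| linear | $1$ | Samarov and Tsybakov (2004) |
| smooth, invertible | $d$ | Puchkin et al. (2024) |
| smooth, invertible, orthogonal | $2$ | **this work** |

**Orthogonal Coordinate Systems.** It is classical that orthogonal coordinate systems locally depend on $d(d-1)/2$ functions of two variables (Darboux, 1910; Zakharov, 1998; Bobenko et al., 2003). This count suggests our exponent. A statistical statement additionally needs global estimates that lose no derivatives and track the dependence on $d$. We use two tools from this literature, Dupin's theorem and the Ribaucour transformation. Our iteration over scales follows the "squeezing" argument for the dimension of attractors (Eden et al., 1994).

## 3 Problem Formulation

### 3.1 Data Generating Process

Let $d\ge2$, and let $\gamma$ denote the standard Gaussian distribution and its density. We observe $n$ independent copies of
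$$X=f(Z),\qquad Z\sim\gamma \text{ on }\mathbb R^d,$$
and write $P_f$ for the law of $X$. Fix an integer $\beta\ge2$ and a number $L\ge2$.

**Assumption 3.1 (Smooth, well-conditioned generator).** The map $f$ is a $C^{\beta+1}$ diffeomorphism of $\mathbb R^d$ with $|f(0)|\le L$, and for all $z$,
$$\|Df(z)^{-1}\|_{\rm op}\le L,\qquad \|D^rf(z)\|_{\rm op}\le L\quad(1\le r\le\beta+1).$$

Here $\|\cdot\|_{\rm op}$ is the Euclidean operator norm of a multilinear map. We denote the set of these generators by $\mathcal G$.

**Definition 3.2 (Orthogonal generators).** The class $\mathcal F$ consists of all $f\in\mathcal G$ with $\langle\partial_if,\partial_jf\rangle=0$ everywhere, for all $i\ne j$.

Element-wise transformations of the sources preserve orthogonality. Independent non-Gaussian sources are thus covered whenever the composite map satisfies Assumption 3.1. The class also contains maps in which all sources interact nonlinearly.

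**Example 3.3 (Vectorial Ribaucour transformation; Liu and Mañas, 1998).** Take smooth, compactly supported curves $c_1,\dots,c_d:\mathbb R\to\mathbb R^2$. Let $c(z)=\sum_ic_i(z_i)$, let $F(z)$ be the $d\times2$ matrix with rows $c_i'(z_i)^\top$, and set
$$\Omega(z)=\frac1t\begin{pmatrix}0&1\\-1&0\end{pmatrix}+\sum_i\int_{-\infty}^{z_i}c_i'(s)c_i''(s)^\top ds,\qquad f(z)=z-F\Omega^{-1}c .$$
Differentiation shows that $\partial_if$ is $1-c_i''^\top\Omega^{-1}c$ times the $i$th column of $I-F\Omega^{-1}F^\top$. This matrix is orthogonal because $\Omega+\Omega^\top=F^\top F$. Hence $f\in\mathcal F$ for small $t>0$.

### 3.2 Learning Target

For a class $\mathcal C$ of generators, we study the minimax risk
$$\mathcal R_n(\mathcal C)=\inf_{\hat P}\ \sup_{f\in\mathcal C}\ \mathbb E\,\mathrm{TV}(\hat P,P_f).$$

Throughout, $c$ and $C$ denote positive constants that **depend only on $\beta$ and $L$**. Since $d\ge2$, constant factors can be absorbed into $d^C$. We write $\|\cdot\|$ for the $L^2(\gamma)$ norm, and $N(S,\delta)$ for the least number of sets of diameter at most $\delta$ that cover $S$.

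## 4 Estimation Theory

We first bound the size of the class. All proofs are in Appendix A.

**Theorem 4.1 (Orthogonal generators have bivariate entropy).** In the $L^2(\gamma)$ metric, for all $d\ge2$ and $\delta>0$,
$$\log N(\mathcal F,\delta)\le d^C\delta^{-2/(\beta+1)} .$$

*Proof sketch (full proof in §A.2).* Let $e_j$ and $\tilde e_j$ be the normalised Jacobian columns of two generators, and let $\omega_{jk}=\langle\tilde e_j-e_j,e_k\rangle$. For $i\notin\{j,k\}$, Dupin's theorem expresses $\partial_i\omega_{jk}$ linearly in $\omega$. Thus, on aggregate, the entries $\omega_{jk}$ are close to polynomials of bounded degree in all variables except $z_j,z_k$. Covering the bivariate coefficients of these polynomials splits any subset of $\mathcal F$ into pieces of half its diameter. ∎

**Intuition.** The coefficients of the differential system are the curvature vectors of the coordinate lines. Their lengths do not grow with $d$, so neither does the required degree. To avoid losing a derivative, we measure $\tilde e_j-e_j$ in a norm of order $-1$ in the variable $z_j$.

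**Theorem 4.2 (Polynomial sample complexity).** For all $d\ge2$ and $n\ge1$, there is an estimator $\hat f\in\mathcal F$ such that, for samples from any distribution $P$ with a density,
$$\mathbb E\,\mathrm{TV}(P_{\hat f},P)\le3\inf_{f\in\mathcal F}\mathrm{TV}(P_f,P)+d^Cn^{-\beta/(2\beta+2)} .$$

*Proof sketch (full proof in §A.3).* Apply minimum distance estimation to an $n^{-1/2}$-net of $\mathcal F$. ∎

**Theorem 4.3 (Optimality and separation).** For all $d\ge2$ and $n\ge1$,
$$\mathcal R_n(\mathcal F)\ge c\,n^{-\beta/(2\beta+2)},\qquad \mathcal R_n(\mathcal G)\ge c_d\,n^{-\beta/(2\beta+d)},$$
where $c_d>0$ depends only on $\beta$, $L$ and $d$.

*Proof sketch (full proof in §A.4).* Example 3.3 yields planar orthogonal maps that equal the identity outside a square. Small copies can be switched on independently, and Assouad's lemma applies. Without orthogonality, one can use $d$-dimensional cubes. ∎

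Together, Thms. 4.2 and 4.3 answer the question of §1:
$$c\,n^{-\beta/(2\beta+2)}\ \le\ \mathcal R_n(\mathcal F)\ \le\ d^C n^{-\beta/(2\beta+2)} .$$
The benefit carries over to supervised learning.

**Corollary 4.4 (Downstream prediction).** Let $X=f(Z)$ with $f\in\mathcal F$. Let $Y\in[-1,1]$ satisfy $\mathbb E[Y\mid Z]=\varphi(Z_j,Z_k)$, where $j\ne k$ and $\varphi:\mathbb R^2\to[-1,1]$ has continuous partial derivatives up to order $\beta+1$ bounded by $L$. With $f,\varphi,j,k$ all unknown, $n$ copies of $(X,Y)$ suffice to construct a predictor $\hat\mu$ with
$$\mathbb E\big(\hat\mu(X)-\mathbb E[Y\mid X]\big)^2\le d^Cn^{-(\beta+1)/(\beta+2)} .$$

This power of $n$ is the optimal one for bivariate regression with the inputs $(Z_j,Z_k)$ observed (Stone, 1982).

## 5 Discussion

**Estimation vs. Identifiability.** Our results neither assume nor establish that $P_f$ determines $f$. They hold uniformly over $\mathcal F$, including its non-identifiable members.

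**Limitations.** Our estimators search over a net, so the guarantees are statistical and not computational. The power of $d$ grows with $L$, and we do not determine its optimal value. We assume an integer $\beta\ge2$. We also require equal latent and observed dimensions, because Dupin's theorem does not control derivatives normal to a lower-dimensional data manifold.

## 6 Extension to Approximate Orthogonality

In practice, orthogonality is encouraged by penalising the IMA contrast
$$C_{\rm IMA}(f)=\mathbb E\Big[\sum_i\log|\partial_if(Z)|-\log|\det Df(Z)|\Big].$$
It is non-negative and vanishes exactly for orthogonal generators (Gresele et al., 2021; von Kügelgen, 2024, Ch. 3). Let $\mathcal F_\eta=\{f\in\mathcal G:C_{\rm IMA}(f)\le\eta\}$.

**Theorem 6.1 (Small contrast suffices).** For all $d\ge2$, $n\ge1$ and $\eta\in[0,1]$,
$$\mathcal R_n(\mathcal F_\eta)\le d^C\big(n^{-\beta/(2\beta+2)}+\eta^{1/12}\big).$$

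The proof (§A.6) does not require members of $\mathcal F_\eta$ to be close to exactly orthogonal maps. We have not optimised the exponent $1/12$.

## 7 Summary

Orthogonality of the Jacobian reduces the effective dimension of a smooth generative model from $d$ to exactly two, and makes its sample complexity polynomial. This form of disentanglement therefore has a provable statistical benefit, whether or not the sources are identifiable.

## Appendix A: Proofs

### A.1 Auxiliary Lemmata

Let $\mathrm{He}_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Hermite basis of $L^2(\gamma)$, and let $\hat\phi_\alpha$ be the coefficients of a scalar or vector-valued function $\phi$. The operator $\partial_i$ lowers $\alpha_i$ by one and multiplies by $\sqrt{\alpha_i}$. All functions and derivatives below have at most polynomial growth, so this rule applies to them.

For an integer $m\ge1$, fixed later, define
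$$\|\psi\|_{+j}^2=\|\psi\|^2+\tfrac1m\|\partial_j\psi\|^2=\sum_\alpha\Big(1+\frac{\alpha_j}m\Big)|\hat\psi_\alpha|^2,\qquad \|\phi\|_{-j}^2=\sum_\alpha\frac{|\hat\phi_\alpha|^2}{1+\alpha_j/m}.$$
These norms are dual to each other. Until $m$ is fixed, no constant depends on it.

**Lemma A.1 (Multipliers).** If a $C^1$ matrix field $A$ satisfies $\|A\|_{\rm op}\le K_0$ and $\|\partial_jA\|_{\rm op}\le K_1$ everywhere, then $\|A\phi\|_{-j}\le(K_0+K_1)\|\phi\|_{-j}$.

*Proof.* The product rule gives $\|A^\top\psi\|_{+j}\le K_0\|\psi\|_{+j}+K_1m^{-1/2}\|\psi\|$. The claim follows by duality. ∎

**Lemma A.2 (Interpolation).** Let $s\ge2$ be an integer, $\|\phi\|\le\delta\le1$ and $\|\partial_i^s\phi\|\le B$. Then $\|\partial_i\phi\|\le C_{s,B}\,\delta^{1-1/s}$.

*Proof.* Let $T=2s\delta^{-2/s}$. For $\alpha_i>T$, we have $\alpha_i(\alpha_i-1)\cdots(\alpha_i-s+1)\ge(\alpha_i/2)^s$. Splitting $\sum_\alpha\alpha_i|\hat\phi_\alpha|^2$ at $T$ gives $\|\partial_i\phi\|^2\le T\delta^2+2^sT^{1-s}B^2$. ∎

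**Lemma A.3 (Bivariate entropy).** Let $\mathcal B_s$ be the set of $a\in C^s(\mathbb R^2)$ with $|\partial^\nu a(x)|\le1+|x|$ for all $|\nu|\le s$. Let
$$\|a\|_*=\sup\Big\{\int a\psi\,d\gamma:\ \|\psi\|^2+\|\partial_1\psi\|^2\le1\Big\}.$$
Then $\log N(\mathcal B_\beta,\delta)\le C\delta^{-2/(\beta+1)}$ in the norm $\|\cdot\|_*$, for all $\delta>0$. The same bound holds for $\mathcal B_{\beta+1}$ in $L^2(\gamma)$.

*Proof.* We first work on the torus $[-\pi,\pi]^2$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $|\cdot|_*$ be the $\ell^2$ norm of the Fourier coefficients weighted by $\langle\xi_1\rangle^{-1}$. In this norm, the unit ball of the Sobolev space $H^\beta$ is an ellipsoid with semi-axes $\langle\xi\rangle^{-\beta}\langle\xi_1\rangle^{-1}$, $\xi\in\mathbb Z^2$. Since $\beta>1$, the number of semi-axes of length at least $\delta$ is at most
$$\sum_{\langle\xi_1\rangle\le\delta^{-1/(\beta+1)}}3\big(\delta\langle\xi_1\rangle\big)^{-1/\beta}\le C\delta^{-2/(\beta+1)} .$$
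The $l$th largest semi-axis is thus $O(l^{-(\beta+1)/2})$. An ellipsoid with semi-axes $l^{-s}$, $s>1/2$, has entropy $O(\delta^{-1/s})$ (Wainwright, 2019, Example 5.12). Our ellipsoid therefore has entropy at most $C\delta^{-2/(\beta+1)}$.

Next, take a smooth $\chi$ supported in $(-1,1)^2$ whose integer translates sum to one. For $a\in\mathcal B_\beta$ and $q\in\mathbb Z^2$, the function $a_q=\chi\cdot a(\cdot+q)$ has $H^\beta$ norm at most $C(1+|q|)$.

Let $\chi_1$ be a smooth cutoff supported in $(-2,2)^2$ and equal to one on the support of $\chi$. For $\psi$ as in the definition of $\|\cdot\|_*$, set $\psi_q=\chi_1\cdot(\psi\gamma)(\cdot+q)$. The Lebesgue $L^2$ norms of $\psi_q$ and $\partial_1\psi_q$ are at most
$$C\sup_{x\in q+(-2,2)^2}(1+|x|)\sqrt{\gamma(x)}\le Ce^{-3|q|}.$$
Since $\int a\psi\,d\gamma=\sum_q\int a_q\psi_q\,dx$, any $a,\bar a\in\mathcal B_\beta$ satisfy
$$\|a-\bar a\|_*\le C\sum_qe^{-3|q|}\,|a_q-\bar a_q|_* .$$

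Cover the possible $a_q$ by sets of diameter $\delta e^{2|q|}$. One set suffices for all but finitely many $q$. The resulting cells of $\mathcal B_\beta$ have diameter at most $C\delta$, and the logarithm of their number is at most
$$C\sum_q\big(\delta e^{2|q|}/(1+|q|)\big)^{-2/(\beta+1)}\le C\delta^{-2/(\beta+1)} .$$

For the second claim, use $L^2$ norms throughout. The semi-axes are then $\langle\xi\rangle^{-(\beta+1)}$, and they obey the same count. ∎

**Lemma A.4 (From generators to distributions).** If $f,g\in\mathcal G$ and $\|f-g\|\le\delta\le1$, then $\mathrm{TV}(P_f,P_g)\le Cd^2\delta^{\beta/(\beta+1)}$.

*Proof.* Let $u=g-f$ and $z'=g^{-1}(f(z))$, so that $|z'-z|\le L|u(z)|$. The densities satisfy
$$\log\frac{p_f}{p_g}(f(z))=\frac{|z'|^2-|z|^2}2+\log\frac{|\det Dg(z')|}{|\det Df(z)|}.$$
If $A^{-1}$ and $B^{-1}$ have norm at most $L$, then $|\det B^{-1}A|\le(1+L\|A-B\|_{\rm op})^d$, and likewise with $A$ and $B$ exchanged. Moreover,
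$$\|Dg(z')-Df(z)\|_{\rm op}\le L|z'-z|+\sum_i|\partial_iu(z)|.$$
Hence
$$\mathrm{TV}(P_f,P_g)=\mathbb E_{P_f}\Big(1-\frac{p_g}{p_f}\Big)_+\le\mathbb E_{P_f}\Big|\log\frac{p_f}{p_g}\Big|\le C\Big(d\|u\|+\|u\|^2+d\sum_i\|\partial_iu\|\Big).$$
Now apply Lemma A.2 with $s=\beta+1$. ∎

### A.2 Proof of Theorem 4.1

The proof has five steps. Steps 1–3 show that differences of generators are nearly bivariate, and Steps 4–5 turn this into a covering.

**Step 1: Moving frames.** For $f\in\mathcal G$, define
$$H_i=|\partial_if|\in[1/L,L],\qquad e_i=\partial_if/H_i,\qquad R=(e_1,\dots,e_d)=Df\,\mathrm{diag}(1/H_i).$$
The derivatives of $v\mapsto|v|^{\pm1}$ on the shell $1/L\le|v|\le L$ have dimension-free operator norms. Thus all partial derivatives of $H_i$, $1/H_i$ and $e_i$ up to order $\beta$ have norm at most $C$. By the product rule, the same holds for $R$ and $R^{-1}$ in operator norm.

Let $b_{ji}=\langle\partial_ie_j,e_i\rangle$. The vector $b_{\cdot i}=(b_{ji})_j$ equals $(\partial_iR)^\top e_i$. Since $\beta\ge2$,
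$$|b_{\cdot i}|\le C,\qquad|\partial_lb_{\cdot i}|\le C\qquad\text{for all }i,l.\tag{1}$$

With $G_{jk}=\langle\partial_jf,\partial_kf\rangle$, we have the identity
$$2\langle\partial_i\partial_jf,\partial_kf\rangle=\partial_iG_{jk}+\partial_jG_{ik}-\partial_kG_{ij}.\tag{2}$$
If $f\in\mathcal F$, the right-hand side vanishes for distinct $i,j,k$. For $i\ne j$, the vector $\partial_ie_j$ is therefore orthogonal to every $e_k$ with $k\notin\{i,j\}$. It is also orthogonal to the unit vector $e_j$. This gives Dupin's theorem:
$$\partial_ie_j=b_{ji}\,e_i\qquad(i\ne j).\tag{3}$$

**Step 2: The difference of two generators.** Let $f,g\in\mathcal F$, and mark the quantities of $g$ with a tilde. For all $j,k$, including $j=k$, define
$$w_k=\langle g-f,e_k\rangle,\qquad\omega_{jk}=\langle\tilde e_j-e_j,e_k\rangle .$$
Differentiating and using (3) for both maps, we obtain
$$\partial_i\omega_{jk}=\tilde b_{ji}\,\omega_{ik}+b_{ki}\,\omega_{ji}\qquad(i\notin\{j,k\}),\tag{4}$$
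$$\partial_iw_k=\tilde H_i\,\omega_{ik}+b_{ki}\,w_i\qquad(i\ne k).\tag{5}$$

On tuples of $d+1$ vector fields, use the norm
$$\|(u,v_1,\dots,v_d)\|_{\mathcal H}^2=\|u\|^2+\sum_j\|v_j\|_{-j}^2 .$$
Let $\Phi(f)=(f,e_1,\dots,e_d)$ and $\rho(f,g)=\|\Phi(g)-\Phi(f)\|_{\mathcal H}$. The metric $\rho$ dominates the $L^2(\gamma)$ metric, and $\mathcal G$ has $\rho$-diameter at most $C\sqrt d$.

Multiplying each component of $\Phi(g)-\Phi(f)$ by $R^\top$ gives
$$\Psi_f(g)=(w,\omega_{1\cdot},\dots,\omega_{d\cdot}).$$
By Lemma A.1, applied to $R^\top$ and its inverse, there is a $K=K(\beta,L)$ such that, for all $g,g'$,
$$K^{-1}\rho(g,g')\le\|\Psi_f(g)-\Psi_f(g')\|_{\mathcal H}\le K\rho(g,g').\tag{6}$$

**Step 3: Squeezing.** Define a projection $\Pi$ by keeping the following Hermite coefficients:

- in $\omega_{jk}$, those with $\sum_{i\notin\{j,k\}}\alpha_i<m$;
- in $w_k$, those with $\sum_{i\ne k}\alpha_i<m$.

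For a discarded coefficient, the relevant sum $S$ is at least $m$. Summing over the same indices $i$,
$$\sum_i\frac{\alpha_i}{1+\alpha_i/m}\ge\frac S{1+S/m}\ge\frac m2.\tag{7}$$

For $i\ne j$, let $\|\phi\|_{-i,-j}$ be the norm with Hermite weights $(1+\alpha_i/m)^{-1}(1+\alpha_j/m)^{-1}$. It is bounded by both $\|\phi\|_{-i}$ and $\|\phi\|_{-j}$. Since $\partial_i$ lowers $\alpha_i$,
$$\|\partial_i\phi\|_{-i,-j}^2\ge\sum_\alpha\frac{\alpha_i}{1+\alpha_i/m}\cdot\frac{|\hat\phi_\alpha|^2}{1+\alpha_j/m}.$$
Combining this with (7) and (4) yields
$$\frac m2\|(I-\Pi)\omega_{jk}\|_{-j}^2\le\sum_{i\notin\{j,k\}}\|\partial_i\omega_{jk}\|_{-i,-j}^2\le2\sum_i\Big(\|\tilde b_{ji}\omega_{ik}\|_{-i}^2+\|b_{ki}\omega_{ji}\|_{-j}^2\Big).$$

We now sum over $j$ and $k$. Apply Lemma A.1 to the $d\times1$ matrices $\tilde b_{\cdot i}$ and $b_{\cdot i}$. By (1),
$$\sum_j\|\tilde b_{ji}\omega_{ik}\|_{-i}^2\le C\|\omega_{ik}\|_{-i}^2,\qquad\sum_k\|b_{ki}\omega_{ji}\|_{-j}^2\le C\|\omega_{ji}\|_{-j}^2 .$$
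No factor of $d$ appears, and the total is at most $C\|\Psi_f(g)\|_{\mathcal H}^2$.

In the same way, (7), (5) and Lemma A.1 give
$$\frac m2\sum_k\|(I-\Pi)w_k\|^2\le\sum_k\sum_{i\ne k}\|\partial_iw_k\|_{-i}^2\le2\sum_{i,k}\Big(\|\tilde H_i\omega_{ik}\|_{-i}^2+\|b_{ki}w_i\|^2\Big)\le C\|\Psi_f(g)\|_{\mathcal H}^2 .$$

Since $\Psi_f(f)=0$, (6) now implies $\|(I-\Pi)\Psi_f(g)\|_{\mathcal H}\le Cm^{-1/2}\rho(f,g)$. We fix $m=m(\beta,L)$ so large that
$$\|(I-\Pi)\Psi_f(g)\|_{\mathcal H}\le\frac{\rho(f,g)}{16K}\qquad\text{for all }f,g\in\mathcal F.\tag{8}$$

**Step 4: Entropy of the projected differences.** Fix $f$ and let $S_f=\{\Pi\Psi_f(g):g\in\mathcal F\}$. We can write
$$\Pi\omega_{jk}=\sum_{|\alpha'|<m}a_{\alpha'}(z_j,z_k)\,\mathrm{He}_{\alpha'},\qquad a_{\alpha'}=\mathbb E[\omega_{jk}\mathrm{He}_{\alpha'}\mid z_j,z_k],$$
where $\alpha'$ indexes the variables other than $z_j,z_k$. The function $\Pi w_k$ has an analogous expansion with coefficients depending on $z_k$. Each expansion has at most $d^{m-1}$ terms, so there are $M\le d^{m+2}$ coefficient functions in total.

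We regard each coefficient as a function on $\mathbb R^2$. For $\omega_{jk}$ with $j\ne k$, the first variable is $z_j$. The coefficients of $\omega_{kk}$ and $w_k$ are treated as functions of the second variable alone, for which $\|a\|_*=\|a\|$. By orthonormality and $(1+\alpha/m)^{-1}\le m(1+\alpha)^{-1}$, the squared $\mathcal H$-distance between two elements of $S_f$ is at most $m$ times the sum of the squared $\|\cdot\|_*$-distances between their coefficients.

By Step 1, the partial derivatives up to order $\beta$ are bounded by $C$ for $\omega_{jk}$, and by $C(1+|z|)$ for $w_k$. Differentiating under the expectation and applying Cauchy–Schwarz shows that every coefficient lies in $C\sqrt d\,\mathcal B_\beta$. Covering each one at scale $\delta/\sqrt{mM}$ with Lemma A.3 gives
$$\log N(S_f,\delta)\le d^C\delta^{-2/(\beta+1)} .\tag{9}$$

**Step 5: Halving the diameter.** Let $E\subset\mathcal F$ be non-empty with $\rho$-diameter at most $r$, and pick $f\in E$. Split $E$ into at most $N(S_f,r/(4K))$ pieces whose images under $\Pi\Psi_f$ have diameter at most $r/(4K)$. For $g,g'$ in the same piece, (6) and (8) give
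$$\rho(g,g')\le K\Big(\frac r{4K}+\frac{2r}{16K}\Big)=\frac{3r}8\le\frac r2 .$$

Start with $E=\mathcal F$ and $r=C\sqrt d$, and halve $r$ until $r\le\delta$. By (9), the logarithm of the number of pieces is bounded by a geometric sum of order $d^C\delta^{-2/(\beta+1)}$. Since $\rho$ dominates the $L^2(\gamma)$ metric, the theorem follows. ∎

### A.3 Proof of Theorem 4.2

Set $\delta=n^{-1/2}$. By Thm. 4.1, there is a $\delta$-net $f_1,\dots,f_M\in\mathcal F$ with $\log M\le d^Cn^{1/(\beta+1)}$. By Lemma A.4, every $P_f$ with $f\in\mathcal F$ is within total variation $Cd^2n^{-\beta/(2\beta+2)}$ of some $P_{f_l}$.

The minimum distance estimator (Yatracos, 1985; Devroye and Lugosi, 2001, Chs. 6–7) selects one of $M$ given densities and satisfies
$$\mathbb E\,\mathrm{TV}(P_{\hat f},P)\le3\min_l\mathrm{TV}(P_{f_l},P)+C\sqrt{\log(2M)/n}.$$
Substituting the two bounds proves the claim. ∎

### A.4 Proof of Theorem 4.3

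**Step 1: Local perturbations.** Let $k=2$ for $\mathcal F$ and $k=d$ for $\mathcal G$. In this proof, constants may also depend on $k$. We need maps $g_t:\mathbb R^k\to\mathbb R^k$, jointly smooth in $t$ and $z$, that equal the identity for $t=0$ and outside a fixed compact subset of $(0,1)^k$, and satisfy
$$\det Dg_t=1+t\theta+O(t^2),\qquad\theta\not\equiv0 .$$

For $\mathcal G$, add $t$ times a non-zero smooth bump to the first coordinate.

For $\mathcal F$, fix a non-zero $a\in C_c^\infty(0,1)$. Use Example 3.3 in the plane with $c_1=(a,0)^\top$ and $c_2=(0,a)^\top$. With $\tau=ta'(x)a'(y)/2$, this gives the orthogonal map
$$g_t(x,y)=\begin{pmatrix}x\\y\end{pmatrix}+\frac t{1+\tau^2}\begin{pmatrix}a'(x)a(y)-\tau a(x)a'(y)\\-a(x)a'(y)-\tau a'(x)a(y)\end{pmatrix}.$$
Here $\theta=a''(x)a(y)-a(x)a''(y)$. If $\theta$ vanished identically, then $a''=\lambda a$ for a constant $\lambda$. This is impossible for a non-zero function with compact support.

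**Step 2: A hypercube of generators.** Let $1/h$ be an integer and $t=c_0h^\beta$. Divide $[0,1]^k$ into cells $h(q+[0,1]^k)$. For $\sigma\in\{0,1\}^{h^{-k}}$, let $f_\sigma$ act on cell $q$ by
$$z\mapsto hq+h\,g_{\sigma_qt}(z/h-q).$$
Let it be the identity elsewhere and in the remaining $d-k$ coordinates.

For $1\le r\le\beta+1$, the $r$th derivative of $f_\sigma-\mathrm{id}$ has norm at most $Cth^{1-r}\le Cc_0$. For small $c_0$, each $f_\sigma$ thus belongs to the class under consideration and maps every cell onto itself.

**Step 3: Assouad's lemma.** The last $d-k$ coordinates are independent of the others and their law does not depend on $\sigma$, so we may ignore them. On a cell with $\sigma_q=0$, the density $p_\sigma$ of $P_{f_\sigma}$ equals $\gamma$. On a cell with $\sigma_q=1$,
$$\frac{p_\sigma}\gamma(f_\sigma(z))=\frac{\gamma(z)}{\gamma(f_\sigma(z))\det Df_\sigma(z)}=1-t\,\theta(z/h-q)+O(th).$$

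Hence there is a constant $h_0>0$ with the following property. For $h\le h_0$, flipping one bit changes the density only on the corresponding cell, by at least $cth^k$ in $L^1$ and by at most $Ct^2h^k$ in squared Hellinger distance.

Take $1/h=\lceil\max(1/h_0,\,n^{1/(2\beta+k)})\rceil$. For small $c_0$, the $n$-fold products of neighbouring distributions then have squared Hellinger distance at most $Cc_0^2\le1$. By Assouad's lemma (Tsybakov, 2009, Thm. 2.12), every estimator of $\sigma$ has worst-case expected Hamming error at least $ch^{-k}$.

Given $\hat P$, estimate each bit by choosing the closer of the two possible restrictions to its cell. Every wrong bit contributes at least $cth^k$ to the total variation error. The risk is therefore at least $ct\ge c'n^{-\beta/(2\beta+k)}$. ∎

### A.5 Proof of Corollary 4.4

Take $\delta$-nets, in $L^2(\gamma)$, of $\mathcal F$ and of the admissible functions $\varphi$. Consider all predictors
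$$x\mapsto\bar\varphi\big(g^{-1}(x)_j,\,g^{-1}(x)_k\big)$$
with $g$ and $\bar\varphi$ in these nets and $j\ne k$. By Thm. 4.1 and Lemma A.3, their number $M$ satisfies $\log M\le d^C\delta^{-2/(\beta+1)}$ for $\delta\le1$.

We have $|g^{-1}(f(z))-z|\le L|f(z)-g(z)|$, and $\bar\varphi$ is $C$-Lipschitz. Thus one of the predictors is within $C\delta$ of $\mathbb E[Y\mid X]$ in $L^2(P_f)$.

For bounded responses, least squares over $M$ bounded predictors has expected squared error at most twice that of the best one plus $C(1+\log M)/n$ (Györfi et al., 2002, Thm. 7.1). Choosing $\delta^2=n^{-(\beta+1)/(\beta+2)}$ proves the claim. ∎

### A.6 Proof of Theorem 6.1

In §A.2, orthogonality was used only to derive (3)–(5). We bound the errors in these equations for $f,g\in\mathcal F_\eta$.

**Step 1: Size of the defect.** We have $C_{\rm IMA}(f)=-\frac12\mathbb E\log\det(R^\top R)$. For $j\ne k$, the inequalities of Fischer and Hadamard give $\det(R^\top R)\le1-\langle e_j,e_k\rangle^2$. Hence $\|G_{jk}\|\le C\eta^{1/2}$. Lemma A.2 with $s=2$, applied to a constant multiple of $G_{jk}$, gives $\|\partial_iG_{jk}\|\le C\eta^{1/4}$.

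Let $\zeta$ be the sum of $|G_{jk}|$, $|\partial_iG_{jk}|$ and their counterparts for $g$, over all $i$ and $j\ne k$. Then $\zeta\le d^C$ pointwise and $\|\zeta\|\le d^C\eta^{1/4}$. By Cauchy–Schwarz,
$$\|(1+|z|)\zeta\|^2\le\|\zeta\|\,\|(1+|z|)^2\zeta\|\le d^C\eta^{1/4}.$$

**Step 2: Perturbed squeezing.** For $i\ne j$, the vector $\partial_ie_j-b_{ji}e_i$ is orthogonal to $e_i$. Its inner product with $e_j$ is $-b_{ji}\langle e_i,e_j\rangle$, which is at most $C\zeta$ in absolute value. By (2), the same bound holds for its inner product with every other $e_k$. Since $\|R^{-1}\|_{\rm op}\le C$, its length is at most $C\sqrt d\,\zeta$. The same is true for $g$.

Consequently, (4) and (5) hold up to pointwise errors of size $d^C(1+|z|)\zeta$. Each negative norm is bounded by the $L^2(\gamma)$ norm, so Step 3 of §A.2 now yields
$$\|(I-\Pi)\Psi_f(g)\|_{\mathcal H}\le\frac{\rho(f,g)}{16K}+\kappa,\qquad\kappa=d^C\eta^{1/8}.$$

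**Step 3: Covering and estimation.** Step 4 of §A.2 is unchanged. In Step 5, the pieces have diameter at most $3r/8+2K\kappa$, which is at most $r/2$ whenever $r\ge16K\kappa$. The entropy bound of Thm. 4.1 thus holds for $\mathcal F_\eta$ at all scales $\delta\ge16K\kappa$.

Set $\delta=\max(n^{-1/2},16K\kappa)$. If $\delta>1$, the claimed bound is trivial. Otherwise, the argument of §A.3 gives
$$\mathcal R_n(\mathcal F_\eta)\le d^C\big(n^{-\beta/(2\beta+2)}+\eta^{\beta/(8\beta+8)}\big),$$
and $\beta/(8\beta+8)\ge1/12$ for $\beta\ge2$. ∎
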